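# The Convergence Time of Online Oblivious Routing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online oblivious routing, an algorithm commits each day to a flow for every pair of nodes. It then sees that day's demands and pays the ratio of its congestion to the least congestion possible for them. Bansal, Blum, Chawla and Meyerson [2] gave an algorithm that comes within a factor $1+\epsilon$ of the best static routing after $O(n^6/\epsilon^2)$ days on an $n$-node network, and asked for a better rate.

We determine the worst-case rate up to logarithmic factors. On simple graphs with $n$ nodes and $m$ edges, directed or undirected, it is $\tilde\Theta(n^{5/2}m^{1/2}/\epsilon^2)$ days. In terms of $n$ alone, the right exponent is therefore $3.5$. Our algorithm is deterministic and runs in polynomial time. The lower bound holds for randomized algorithms, even when the demands are drawn independently from a known distribution. For networks with polynomially bounded capacities, the rate is $\tilde\Theta(n^2m/\epsilon^2)$.

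**Keywords:** Oblivious Routing, Congestion, Online Learning, Regret, Graph Decomposition, Lower Bounds

## 1. INTRODUCTION

A network operator usually has to choose routes before knowing the traffic they will carry. An *oblivious routing* fixes a unit flow for each source-sink pair, and the demand of the pair is sent in proportion to that flow. Its quality on given demands is its maximum edge load, divided by the smallest maximum load that any routing achieves on those demands.

A routing designed for the worst demands may be far from the best one for the demands that actually occur. Bansal et al. [2] therefore allow the operator to install a new routing every day, and compare the total cost with that of the best single routing in hindsight. Their algorithm, projected gradient descent, is within a factor $1+\epsilon$ of this benchmark after $O(n^6/\epsilon^2)$ days.

We reduce the number of days to $O(n^{5/2}m^{1/2}\log^6 n/\epsilon^2)$, and we show that $\Omega(n^{5/2}m^{1/2}/\epsilon^2)$ days are necessary. The two bounds agree, up to the logarithmic factor, at every edge density.

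Part of the improvement can be had with standard tools. If each pair runs its own online shortest path algorithm with a small-loss guarantee, such as that of [13], scaled by the connectivity of the pair, then $\tilde O(n^2m/\epsilon^2)$ days suffice. We have not seen this stated, but we regard it as the bound to beat. It looks like a natural limit, since a routing is described by about $n^2m$ numbers, and with capacities we show that it is the limit. In the model of [2], we gain a further factor of $\sqrt{m/n}$.

The gain comes from the structure of the network. The regret of a pair against a path grows with the number of edges on the path, and the best static routing may use paths with nearly $n$ edges. We show that, for all pairs of connectivity about $\lambda$ together, these paths can be shortened to $\tilde O(an/\sqrt\lambda)$ edges at a price of a $\tilde O(1/a)$ fraction of the optimal cost. The proof uses the fact that the cost of the static routing bounds its load on *every* edge, including edges on which our algorithm was not charged. Using a single value of $a$ would lose a factor $1/\epsilon$. We avoid this loss by giving each edge its own learning rate and combining the shortened paths for all values of $a$. The shortening appears only in the analysis.

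### 1.1 Related Work

Räcke [16] showed that every undirected graph has an $O(\log n)$-competitive oblivious routing, and Azar et al. [1] showed how to compute an optimal oblivious routing in polynomial time. The online problem is due to Bansal et al. [2], who build on Zinkevich [18]. Theirs is the only convergence bound we know to have been stated for it. We keep their normalization of the demands and their idea of charging each day to the most congested edge. Practical systems that learn routings from past traffic, or re-optimize as traffic changes, include [15, 10]. Even-Dar et al. [9] study a different online objective, the maximum of the *cumulative* loads.

Online shortest paths are treated in [17, 12, 13]. Our learner for a single pair is assembled from known parts: entropic regularization of flows [13], a separate scale for each coordinate [5], and second-order corrections to the loss, as in [7].

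Ordering the vertices of a digraph by a hierarchical decomposition, and rerouting flow so that its paths move little in that order, is an idea from the maximum flow algorithm of Bernstein, Blikstad, Saranurak and Tu [3]. They use expanders. Our hierarchy uses region growing [14] with small in-balls and out-balls, as in [4], modified to control length and number of edges at once. We also use the layering argument of Even and Tarjan [8], and the combination over values of $a$ is a form of chaining. The last step of our lower bound is the usual random-sign argument [6].

Section 2 states our results. Section 3 treats a single pair, and Section 4 proves the upper bound. Section 5 proves the lower bound, Section 6 covers undirected and capacitated networks, and Section 7 concludes.

## 2. FRAMEWORK AND NOTATION

Let $G=(V,E)$ be a strongly connected directed graph with $n\ge2$ vertices and $m$ edges. It has no loops or parallel edges, although opposite edges are allowed. For a function $\ell$ on edges and a walk or multiset of edges $Q$, we write $\ell(Q)$ for the sum of $\ell$ over $Q$ and $|Q|$ for the number of edges, both with multiplicity.

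A **commodity** $i$ is an ordered pair $(s_i,s_i')$ of distinct vertices. Let $\mathcal F_i\subseteq[0,1]^E$ be its set of unit flows, and let $\lambda_i$ be the maximum number of edge-disjoint paths from $s_i$ to $s_i'$. Since $\lambda_i$ is at most the out-degree of $s_i$,
$$1\le\lambda_i<n,\qquad \sum_i\lambda_i\le nm. \tag{1}$$

A **routing** $r$ consists of a flow $r_i\in\mathcal F_i$ for each $i$. For a nonzero **demand vector** $d\ge0$, its **congestion** and **cost** are
$$\mathcal C_d(r)=\max_e\sum_i d_ir_i(e),\qquad \mathrm{cost}_d(r)=\frac{\mathcal C_d(r)}{\min_{r'}\mathcal C_d(r')}.$$

On day $t=1,\dots,T$ the algorithm chooses $r^t$ and then receives $d^t$. Put
$$\mathrm{ALG}=\sum_t\mathrm{cost}_{d^t}(r^t),\qquad \mathrm{OPT}=\min_r\sum_t\mathrm{cost}_{d^t}(r).$$
A routing $r^*$ attaining the minimum is a **static optimal routing**. Note that $\mathrm{OPT}\ge T$. Throughout,
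$$N=n^{5/2}m^{1/2}\le n^{7/2},\qquad \gamma=\lceil\log_2n\rceil+2.$$

**THEOREM 1.** *There is a deterministic polynomial time algorithm such that, for every $T$ and every demand sequence,*
$$\mathrm{ALG}\le\mathrm{OPT}+O(\log^3n)\left(\sqrt{N\cdot\mathrm{OPT}}+N\right).$$
*Hence, for all $\epsilon\in(0,1]$ simultaneously, $\mathrm{ALG}\le(1+\epsilon)\mathrm{OPT}+O(N\log^6n/\epsilon)$, and $\mathrm{ALG}\le(1+\epsilon)\mathrm{OPT}$ at all times after $O(N\log^6n/\epsilon^2)$ days.*

**THEOREM 2.** *Let $n\ge10^4$ and $n\le m\le n^2$. There are a graph with at most $n$ vertices and at most $m$ edges, a number $B=\Omega(N)$, and a distribution on demand vectors with the following property. If the demands are independent draws from this distribution, then for every randomized online algorithm and every $T$,*
$$\mathbf E[\mathrm{ALG}-\mathrm{OPT}]\ge\tfrac1{12}\min\{T,\sqrt{BT}\},\qquad \mathbf E[\mathrm{OPT}]\le\tfrac76T.$$
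*Hence, for $\epsilon<1/14$, the inequality $\mathbf E[\mathrm{ALG}]\le(1+\epsilon)\mathbf E[\mathrm{OPT}]$ requires $T\ge B/(14\epsilon)^2$.*

## 3. ONLINE SHORTEST PATHS

Fix one commodity, with set of unit flows $\mathcal F$, and a scale $\beta_e>0$ for each edge. On day $t$ a learner picks $x^t\in\mathcal F$. It then receives losses $g^t(e)\in[0,\beta_e]$ and pays $g^t\cdot x^t$. Let $\ell^t=g^1+\dots+g^t$, with $\ell^0=0$.

**The Edge-Adaptive Algorithm.** Fix $\Gamma\ge1$ and let $\mu=\exp(-\Gamma)$. Define
$$\psi(u)=u\ln(u/\mu)-u+\mu\ \ge0,\qquad \sigma^t(e)=\sqrt{4\beta_e^2+\beta_e\ell^t(e)/\Gamma},$$
$$F^t(x)=\ell^t\cdot x+\sum_e\sigma^t(e)\big(3\Gamma x(e)+\psi(x(e))\big).$$
The algorithm plays $x^t=\arg\min_{x\in\mathcal F}F^{t-1}(x)$.

**LEMMA 3.** *Let $b_e\ge16\Gamma\beta_e$ for each $e$. Let $A$ be the distance from source to sink under the lengths*
$$\hat\ell(e)=\ell^T(e)+\sqrt{b_e\ell^T(e)}+b_e.$$
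*Then $\sum_t g^t\cdot x^t\le A+3\mu\sqrt T\sum_e\beta_e$.*

**Proof:** Fix $t$ and $e$, and write $g=g^t(e)$, $\sigma=\sigma^{t-1}(e)$ and $\sigma'=\sigma^t(e)$. We have $g\le\sigma/2$ and $\sigma'\le2\sigma$, so
$$\sigma'-\sigma=\frac{\beta_eg}{\Gamma(\sigma+\sigma')}\ge\frac{g^2}{3\Gamma\sigma}.$$
Put $\tilde g(e)=g+g^2/\sigma$. Since $\psi\ge0$, it follows that $F^t(x)\ge F^{t-1}(x)+\tilde g\cdot x$.

Because $\psi'(0)=-\infty$, the flow $x^t$ is positive on every edge that some flow in $\mathcal F$ uses. Let $\mathrm{KL}(u,v)=u\ln(u/v)-u+v$. First-order optimality of $x^t$ gives, for $x\in\mathcal F$ and with the sum taken over those edges,
$$F^{t-1}(x)\ge F^{t-1}(x^t)+\sum_e\sigma^{t-1}(e)\,\mathrm{KL}(x(e),x^t(e)).$$
For each edge and each $v>0$,
$$\min_{u\ge0}\{\tilde g(e)u+\sigma\,\mathrm{KL}(u,v)\}=\sigma v\big(1-\exp(-\tilde g(e)/\sigma)\big)\ge gv,$$
because $\exp(-y-y^2)\le1-y$ for $y\in[0,1/2]$. Hence $\min F^t\ge\min F^{t-1}+g^t\cdot x^t$. As $F^0\ge0$, the total loss is at most $\min F^T$.

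Now evaluate $F^T$ on a shortest path for $\hat\ell$. Since $\psi(1)\le\Gamma$, an edge on the path contributes at most $\ell^T(e)+4\Gamma\sigma^T(e)\le\hat\ell(e)$. Any other edge contributes $\mu\sigma^T(e)\le3\mu\beta_e\sqrt T$. ∎

We will use two properties of these lengths. Writing $\ell=\ell^T$,
$$\hat\ell(e)\le2\ell(e)+2b_e, \tag{2}$$
$$0\le\delta\le\hat\ell(e)\ \Longrightarrow\ \delta\le\ell(e)+2\sqrt{b_e\delta}. \tag{3}$$
Implication (3) is immediate if $\delta\le\ell(e)$ or $\delta\le b_e$. Otherwise both $\sqrt{b_e\ell(e)}$ and $b_e$ are at most $\sqrt{b_e\delta}$.

## 4. ONLINE OBLIVIOUS ROUTING

As in [2], we solve a linear program and rescale each $d^t$ so that its optimal congestion is 1. Cost then equals congestion, and $d^t_i\le\lambda_i$.

We run one copy of the Edge-Adaptive Algorithm for each commodity $i$, with $\beta_e=\lambda_i$ and $\Gamma=5\ln n$. On day $t$:

1. For each $i$, choose $r^t_i\in\mathcal F_i$ within $1/(n^3t^2)$, in every coordinate, of the flow $x_i^t$ prescribed by copy $i$.
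2. Receive $d^t$, and let $e^t$ be an edge of maximum load under $r^t$.
3. Give copy $i$ the loss $d_i^t$ on $e^t$ and zero on all other edges.

The function minimized by each copy is 2-strongly convex on $[0,1]^E$. For step 1 it therefore suffices to minimize it over $\mathcal F_i$ to within $1/(n^3t^2)^2$. The ellipsoid method [11] does this in time polynomial in the input seen so far.

For the analysis, define
$$\ell_i(e)=\sum_{t:\,e^t=e}d_i^t,\qquad L(e)=\frac{\mathrm{OPT}}m+\sum_{t:\,e^t=e}\mathrm{cost}_{d^t}(r^*).$$
Thus $L>0$ and $L(E)=2\,\mathrm{OPT}$. The next lemma is all that we need to know about $r^*$.

**LEMMA 4.** *(a) $\sum_i\ell_i\cdot r_i^*\le\mathrm{OPT}$.*

*(b) For all edges $e$ and $f$, $\ \sum_i\ell_i(e)\,r_i^*(f)\le L(e)$.*

**Proof:** For every day $t$ and edge $f$ we have $\sum_id_i^tr_i^*(f)\le\mathrm{cost}_{d^t}(r^*)$. For (a), take $f=e^t$ and sum over all days. For (b), sum over the days with $e^t=e$. ∎

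**Shortening the optimal paths.** We have two tools. The first is the argument of Even and Tarjan [8].

**LEMMA 5.** *If $\lambda_i\ge w^2$ for an integer $w\ge1$, then commodity $i$ has at least $w^2/4$ edge-disjoint paths with at most $4n/w$ edges each.*

**Proof:** Starting from the zero flow, augment by one unit along a shortest residual path $q=\lceil w^2/2\rceil$ times. Before each augmentation, the residual graph supports a flow of value at least $w^2/2$, and it has capacity at most 2 from any vertex to any other. So consecutive breadth-first layers, up to that of the sink, have sizes $k,k'$ with $2kk'\ge w^2/2$. This gives $k+k'\ge w$, and the augmenting path has at most $2n/w$ edges.

The final flow uses at most $2qn/w$ edges and contains $q$ edge-disjoint paths. At least half of these paths have at most $4n/w$ edges. ∎

The second tool is a decomposition, whose proof is in the appendix. Let $E[U]$ be the set of edges with both ends in $U$. Given an ordered partition of $U$, an edge of $E[U]$ is **backward** if it goes from a later part to an earlier one.

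**LEMMA 6.** *Let $w\ge1$ be an integer and let $U\subseteq V$ with $|U|>w$. There are a vertex $z_U\in U$, an ordered partition of $U$ into parts of size at most $|U|/2$, and a division of the backward edges into* exceptional *and* served *edges, such that:*

*(a) there are $O(w^2)$ exceptional edges;*

*(b) each served edge $f$ has a walk $W_f$ from its tail, through $z_U$, to its head, with $|W_f|\le16\gamma|U|/w$;*

*(c) $\sum_{f\text{ served}}L(W_f)=O(\gamma)\,L(E[U])$.*

Decompose $r_i^*$ into paths and cycles, and discard the cycles. This gives a random simple path $P_i$ from $s_i$ to $s_i'$ with $\Pr[f\in P_i]\le r_i^*(f)$ for every edge $f$.

**LEMMA 7.** *Let $w,a\ge1$ be integers, and let $I$ be a set of commodities with $\lambda_i\ge w^2$. For each $i\in I$, one can randomly transform $P_i$ into a walk from $s_i$ to $s_i'$, made of a set $K_i\subseteq P_i$ of* kept *edges and a multiset $D_i$ of* new *edges, so that always*
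$$|K_i|\le10a\gamma n/w,\qquad |D_i|\le32\gamma^2n/w,$$
*and so that*
$$\sum_{i\in I}\mathbf E\,\ell_i(D_i)=O(\gamma^2\,\mathrm{OPT}/a).$$
*If $a\ge n$, no new edges are needed.*

**Proof:** If $a\ge n$, keep all of $P_i$. Otherwise apply Lemma 6 to $V$, and recursively to every part with more than $w$ vertices. Call the sets that are split *clusters*. Each vertex lies in at most $\gamma$ clusters, so
$$\sum_U|U|\le\gamma n,\qquad \sum_{f\text{ served}}L(W_f)=O(\gamma^2\,\mathrm{OPT}). \tag{4}$$

Place the vertices at positions $1,\dots,n$ from left to right, consistently with all the ordered partitions. Each cluster is then an interval. The *span* of an edge is the distance between the positions of its ends, and the edge is *short* if its span is less than $w$. Since $G$ has no parallel edges, at most $2nw$ edges are short. A leftward edge that is not short is a backward edge of exactly one cluster $U$, and its span is less than $|U|$.

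Define a weight $\omega(f)$ by counting $w$ if $f$ is short, and adding $|U|$ if $f$ is exceptional for a cluster $U$. By Lemma 6(a) and (4), $\omega(E)=O(\gamma nw^2)$.

*Case 1: $\omega(P_i)>a\gamma n$.* Replace all of $P_i$ by a uniformly random path from Lemma 5. This path has at most $4n/w$ edges, and its expected $\ell_i$-length is at most $4\ell_i(E)/w^2$. By Markov's inequality, this case contributes to $\sum_i\mathbf E\,\ell_i(D_i)$ at most
$$\sum_{i\in I}\frac{4\ell_i(E)}{w^2}\cdot\frac{\omega\cdot r_i^*}{a\gamma n}
=\frac4{a\gamma nw^2}\sum_f\omega(f)\sum_{i\in I}\ell_i(E)r_i^*(f)
\le\frac{4\,\omega(E)L(E)}{a\gamma nw^2}=O(\mathrm{OPT}/a).$$
The inequality is Lemma 4(b) summed over $e$.

*Case 2: $\omega(P_i)\le a\gamma n$.* Initially all edges of $P_i$ are kept. Consider each cluster $U$ once, in any order. If at least $2a$ of the currently kept edges are served edges of $U$, choose $f$ uniformly among the first $a$ of them and $f'$ uniformly among the last $a$. Delete the part of the walk from $f$ to $f'$ inclusive. In its place put a *jump*, which follows $W_f$ from the tail of $f$ to $z_U$ and then $W_{f'}$ from $z_U$ to the head of $f'$. The edges of a jump are new. An earlier jump is either deleted whole or left intact.

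At the end, each cluster has at most one jump and fewer than $2a$ kept served edges. Lemma 6(b) and (4) give $|D_i|\le32\gamma^2n/w$. A served edge $f$ is chosen with probability at most $r_i^*(f)/a$. By Lemma 4(b) and (4), this case contributes at most
$$\frac1a\sum_{f\text{ served}}\ \sum_{e\in W_f}\ \sum_{i\in I}\ell_i(e)r_i^*(f)\le\frac1a\sum_{f\text{ served}}L(W_f)=O(\gamma^2\,\mathrm{OPT}/a).$$

It remains to count the kept edges. View each jump as one move between two vertices of its cluster. The walk moves left by at most $a\gamma n$ in total on short and exceptional edges, by at most $2a\gamma n$ on served edges, and by at most $\gamma n$ on jumps. Its rightward movement exceeds its leftward movement by less than $n$. So the kept edges have total span at most $9a\gamma n$, and at most $9a\gamma n/w$ of them are not short. At most $\omega(P_i)/w\le a\gamma n/w$ of them are short. ∎

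**Combining the scales.** For $w=1,2,4,\dots$, let
$$I_w=\{i: w^2\le\lambda_i<4w^2\},\qquad N_w=|I_w|\,nw.$$
For $i\in I_w$, let $\hat\ell_i$ and $A_i$ be the lengths and the distance in Lemma 3 for copy $i$, with every $b_e$ equal to $b=64\Gamma w^2$.

**LEMMA 8.** $\displaystyle\sum_{i\in I_w}A_i\le\sum_{i\in I_w}\ell_i\cdot r_i^*+O(\gamma^3)\left(\sqrt{N_w\,\mathrm{OPT}}+N_w\right).$

**Proof:** Assume that $I_w$ is nonempty. All sums over $i$ range over $I_w$. Let $M=|I_w|\,bn/w=O(\gamma N_w)$, and let $J$ be the least nonnegative integer with $2^J\ge\min\{n,\mathrm{OPT}/M\}$. Then $J\le\gamma$.

For $j=0,\dots,J$, apply Lemma 7 with $a=2^j$, always to the same paths $P_i$. Call the results $K_i^j$ and $D_i^j$. We have
$$\sum_ib\,|K_i^j|\le10\cdot2^j\gamma M. \tag{5}$$
By (2), $\sum_i\mathbf E\,\hat\ell_i(D_i^j)=O(\gamma^2)(\mathrm{OPT}/2^j+M)$, and this sum is zero if $2^j\ge n$. The choice of $J$ therefore gives
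$$\sum_i\mathbf E\,\hat\ell_i(D_i^j)=O(\gamma^2\,\mathrm{OPT}/2^j)\ \text{ for } j<J,\qquad \sum_i\mathbf E\,\hat\ell_i(D_i^J)=O(\gamma^2M). \tag{6}$$

Fix $i$ and all the random choices. Let $\phi(v)$ be the $\hat\ell_i$-distance from $s_i$ to $v$. Say that an edge $e=(u,v)$ *covers* the interval $[\phi(u),\phi(v))$, which may be empty and has length at most $\hat\ell_i(e)$. The edges of any walk from $s_i$ to $s_i'$ cover $[0,A_i)$. Hence $K_i^j$ covers all of $[0,A_i)$ except a set of measure at most $\hat\ell_i(D_i^j)$.

Let $R^j=K_i^j\setminus\bigcup_{j'<j}K_i^{j'}$. These are disjoint subsets of $P_i$. List the edges of $R^0$, then those of $R^1$, and so on. Let $\delta_e$ be the measure of the set of points in $[0,A_i)$ that are covered by $e$ and by no earlier edge of the list. Then $\delta_e\le\hat\ell_i(e)$, and
$$A_i\le\sum_e\delta_e+\hat\ell_i(D_i^J),\qquad \sum_{e\in R^j}\delta_e\le\hat\ell_i(D_i^{j-1})\ \text{ for } j\ge1.$$
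Bound $\delta_e$ by $\hat\ell_i(e)$ on $R^0$, and by (3) on the other sets. The Cauchy–Schwarz inequality within each $R^j$ yields
$$A_i\le\ell_i(P_i)+\sqrt{b|K_i^0|\,\ell_i(P_i)}+b|K_i^0|+2\sum_{j=1}^J\sqrt{b|K_i^j|\,\hat\ell_i(D_i^{j-1})}+\hat\ell_i(D_i^J).$$

Now take expectations and sum over $i$. By Lemma 4(a), $\sum_i\mathbf E\,\ell_i(P_i)\le\sum_i\ell_i\cdot r_i^*\le\mathrm{OPT}$. Apply Cauchy–Schwarz again, with (5) and (6). The powers of 2 cancel in each of the $J$ middle terms, and we obtain
$$\sum_iA_i-\sum_i\ell_i\cdot r_i^*\le O\left(\sqrt{\gamma M\,\mathrm{OPT}}+J\sqrt{\gamma^3M\,\mathrm{OPT}}+\gamma^2M\right).$$
Substituting $J\le\gamma$ and $M=O(\gamma N_w)$ proves the lemma. ∎

**Proof of Theorem 1:** By the choice of $e^t$, $\mathrm{ALG}=\sum_i\sum_td_i^tr_i^t(e^t)$. Replacing each $r_i^t$ by $x_i^t$ changes this sum by at most $\sum_t1/t^2\le2$. Since $\mu=n^{-5}$, Lemma 3 gives
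$$\mathrm{ALG}\le\sum_iA_i+3\sqrt T+2.$$

By (1), $|I_w|\le\min\{n^2,nm/w^2\}$, and so $N_w\le\min\{n^3w,\ n^2m/w\}$. Both expressions equal $N$ at $w=\sqrt{m/n}$. Summing the geometric series on either side of this value gives $\sum_wN_w=O(N)$ and $\sum_w\sqrt{N_w}=O(\sqrt N)$. Lemmas 8 and 4(a), together with $T\le\mathrm{OPT}$, now give the first claim. The second follows from the inequality of arithmetic and geometric means, and the third from $\mathrm{OPT}\ge T$. ∎

## 5. A MATCHING LOWER BOUND

We build a network in which each of $\Omega(n^2)$ commodities has $\Omega(\sqrt{nm})$ independent binary choices, and each day tests at most one choice.

**Proof of Theorem 2:** Let $\nu=\lfloor n/100\rfloor$. Let $w$ be the largest even integer with $w^2\le\min\{\nu,4m/n\}$, and let $h=\lfloor\nu/w\rfloor$. Then $w\ge2$, $w=\Theta(\sqrt{m/n})$ and $h\ge10$.

*The graph.* A *link* is a pair of opposite edges.

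- There are layers $V_0,\dots,V_h$ of $w$ vertices each, with all links between consecutive layers.
- There are $\nu$ sources, each linked to all of $w^2$ left hubs. Each left hub is linked to one vertex of $V_0$, with $w$ hubs per vertex.
- Symmetrically, $\nu$ sinks are attached to $V_h$ through $w^2$ right hubs.
- One further vertex $o$ is linked to a single source.

There are at most $7\nu\le n$ vertices and at most $12\nu w^2\le m$ edges.

An edge directed from $V_{j-1}$ to $V_j$ is a *core* edge. It is *inner* if $2\le j\le h-1$. Pair up the vertices within each layer. This partitions the core edges into $2\times2$ *blocks*, each the union of two perfect matchings.

Selecting one matching in every block defines a flow of value $w^2/2$ from any source to any sink. It sends $1/2$ through each hub and one unit along each selected edge. This flow has congestion 1, and the selection can be made to avoid any given core edge.

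*The demands.* Every day, $o$ sends one unit to its neighbor. In addition, one of the following occurs.

- With probability $2/3$ it is a *background day*. For every core edge $(u,v)$ there is one unit of demand from $u$ to $v$.
- With probability $1/3$ it is a *test day*. A source-sink pair $i$ and an inner edge $e=(u,v)$ are chosen uniformly and independently. Commodity $i$ has demand $w^2/2$, and there is one unit of demand from $u$ to $v$.

In both cases the demands can be routed with congestion 1, and the demand from $o$ rules out anything smaller. So cost equals congestion.

*The cost of the algorithm.* Fix any routing $r$. For an inner edge $e=(u,v)$ put $y_e=1-r_{(u,v)}(e)$, and let $\bar y$ be the average of $y_e$ over inner edges.

Any path from $u$ to $v$ other than $e$ itself uses at least two core edges. Indeed, its first and last edges are core edges or their opposites, and it uses exactly one more core edge than it uses opposites of core edges. So $r_{(u,v)}$ puts total flow at least $1+y_e$ on core edges. The commodity of any other core edge puts total flow at least 1 on them. On a background day, the average load of a core edge is thus at least $1+\frac{h-2}h\bar y\ge1+\bar y/2$.

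On a test day, commodity $i$ sends at least $w^2/2$ units over the $w^2$ core edges between any two consecutive layers. The expected load on the chosen edge is therefore at least $1-\bar y+1/2$. The expected cost of $r$ is at least
$$\tfrac23\left(1+\tfrac{\bar y}2\right)+\tfrac13\left(\tfrac32-\bar y\right)=\tfrac76.$$
Since $d^t$ is independent of $r^t$, we get $\mathbf E[\mathrm{ALG}]\ge7T/6$.

*The cost in hindsight.* A *cell* consists of a source-sink pair and a block of inner edges. The number of cells is
$$B=\nu^2(h-2)w^2/4=\Omega(n^3w)=\Omega(N).$$
For each cell, let $X_+$ and $X_-$ count the test days that chose its pair and an edge of its first or second matching, respectively.

Consider the static routing that sends each demand between adjacent vertices directly, and in which each source-sink pair selects the less frequently tested matching in each of its cells. Its other choices are arbitrary. It pays 2 when a selected edge is tested, and 1 on all other days. Writing $Z=X_+-X_-$,
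$$\mathbf E[\mathrm{OPT}]\le T+B\,\mathbf E\min\{X_+,X_-\}=\tfrac76T-\tfrac B2\,\mathbf E|Z|.$$

Let $\tau=T/(3B)$. The variable $Z$ is a sum of $T$ independent symmetric variables with values in $\{0,\pm1\}$, and it satisfies $\mathbf EZ^2=\tau$ and $\mathbf EZ^4\le\tau+3\tau^2$. Hölder's inequality gives
$$\mathbf E|Z|\ge\frac{(\mathbf EZ^2)^{3/2}}{(\mathbf EZ^4)^{1/2}}\ge\frac\tau{\sqrt{1+3\tau}}\ge\tfrac12\min\{\tau,\sqrt\tau\}.$$
Thus $\mathbf E[\mathrm{ALG}-\mathrm{OPT}]\ge\frac B4\min\{\tau,\sqrt\tau\}\ge\frac1{12}\min\{T,\sqrt{BT}\}$. ∎

Taking $T$ near $B/(28\epsilon)^2$ gives $\mathbf E[\mathrm{ALG}-(1+\epsilon)\mathrm{OPT}]=\Omega(N/\epsilon)$. So the additive term in Theorem 1 is also optimal up to the logarithmic factor.

## 6. EXTENSIONS

We first consider undirected graphs, where the load of a link is the sum of the loads in its two directions. Both theorems remain true. In step 3 of the algorithm, give the loss $d_i^t$ to both directions of the most loaded link, and count the day for both directions in the definitions of $\ell_i$ and $L$. Lemma 4 still holds, with $L(E)=O(\mathrm{OPT})$, and the rest of Section 4 is unchanged. In Section 5, adding the loads of opposite edges can only increase the algorithm's congestion, while the routings we exhibited use each link in one direction only.

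Next we allow capacities $c(e)\in[1,C]$, so that congestion is the maximum ratio of load to capacity. Here the answer changes.

**THEOREM 9.** *Let $N'=n^2m\log(nC)$. With capacities, a deterministic polynomial time algorithm achieves*
$$\mathrm{ALG}\le\mathrm{OPT}+O\left(\sqrt{N'\,\mathrm{OPT}}+N'\right).$$
*If $C\ge n^2$, then Theorem 2 holds with $B=\Omega(n^2m)$.*

**Proof:** Let $\lambda_i\le nC$ be the maximum flow value of commodity $i$. Run the algorithm of Section 4 with $\beta_e=\lambda_i/c(e)$, with $\Gamma=5\ln(nC)$, and with accuracy $1/(n^3Ct^2)$. Give copy $i$ the loss $d_i^t/c(e^t)$ on a most congested edge $e^t$, and let $\ell_i$ be its cumulative loss vector. Take $b_e=16\Gamma\beta_e$. As before, $\mathrm{ALG}\le\sum_iA_i+3\sqrt T+2$ and $\sum_i\ell_i\cdot r_i^*\le\mathrm{OPT}$.

Let $S_i=\sum_td_i^t$. A maximum flow, scaled to value 1, puts at most $c(e)/\lambda_i$ on each edge $e$. So (2) gives $A_i\le2S_i/\lambda_i+32\Gamma m$, and therefore either $A_i\le64\Gamma m$ or $\lambda_iA_i\le4S_i$.

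In the second case, write $A_i=\sum_{e\in P_i}\delta_e$ with $0\le\delta_e\le\hat\ell_i(e)$, and apply (3) and Cauchy–Schwarz. In both cases we obtain
$$A_i\le\ell_i(P_i)+16\sqrt{\Gamma S_i\sum_{e\in P_i}1/c(e)}+64\Gamma m.$$
For each edge $e$ we have $\sum_iS_ir_i^*(e)/c(e)\le\mathrm{OPT}$. Taking expectations, summing over $i$ and applying Cauchy–Schwarz once more,
$$\sum_iA_i\le\mathrm{OPT}+16\sqrt{\Gamma n^2m\,\mathrm{OPT}}+64\Gamma n^2m.$$

For the lower bound, modify the graph of Section 5. Use one left hub, linked to all sources and all of $V_0$, and one right hub, linked to all sinks and all of $V_h$. The edges at the hubs have capacity $w^2$, and all others have capacity 1. Let $w$ be the largest even integer that is at most $\min\{\nu/10,2m/n\}$, and again let $h=\lfloor\nu/w\rfloor$. There are at most $8\nu w\le m$ edges. The rest of the proof applies unchanged, and now $B=\Omega(n^3w)=\Omega(n^2m)$. ∎

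## 7. CONCLUSIONS

Coming within a factor $1+\epsilon$ of the best static routing takes $\tilde\Theta(n^{3.5}/\epsilon^2)$ days on the worst simple graphs, and $\tilde\Theta(n^4/\epsilon^2)$ days on the worst networks with polynomially bounded capacities. A factor of $O(\log^6n)$ separates Theorems 1 and 2, and we do not know whether any of it is necessary. Bansal et al. [2] also study a variant in which every day's routing must be within a factor two of the best worst-case ratio. That constraint couples the commodities, and we leave its optimal rate open.

## 8. REFERENCES

[1] Y. Azar, E. Cohen, A. Fiat, H. Kaplan, and H. Räcke. Optimal oblivious routing in polynomial time. In *STOC*, 2003.

[2] N. Bansal, A. Blum, S. Chawla, and A. Meyerson. Online oblivious routing. In *SPAA*, 2003.

[3] A. Bernstein, J. Blikstad, T. Saranurak, and T.-W. Tu. Maximum flow by augmenting paths in $n^{2+o(1)}$ time. In *FOCS*, 2024. arXiv:2406.03648.

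[4] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. In *FOCS*, 2022.

[5] S. Bubeck, N. R. Devanur, Z. Huang, and R. Niazadeh. Multi-scale online learning and its applications to online auctions. arXiv:1705.09700, 2017.

[6] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[7] L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. In *COLT*, 2021.

[8] S. Even and R. E. Tarjan. Network flow and testing graph connectivity. *SIAM Journal on Computing*, 4(4), 1975.

[9] E. Even-Dar, R. Kleinberg, S. Mannor, and Y. Mansour. Online learning for global cost functions. In *COLT*, 2009.

[10] A. Ghavidel, P. Namyar, N. Matni, W. Willinger, and R. Govindan. Near-optimal online traffic engineering. arXiv:2605.16187, 2026.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

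[12] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

[13] W. M. Koolen, M. K. Warmuth, and J. Kivinen. Hedging structured concepts. In *COLT*, 2010.

[14] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6), 1999.

[15] Y. Perry et al. DOTE: Rethinking (predictive) WAN traffic engineering. In *NSDI*, 2023.

[16] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[17] E. Takimoto and M. K. Warmuth. Path kernels and multiplicative updates. *Journal of Machine Learning Research*, 4, 2003.

[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## APPENDIX

**Proof of Lemma 6:** Let $k=|U|\ge2$ and $\Lambda=L(E[U])$. If $E[U]$ is empty, split $U$ into single vertices. Otherwise let $H=4\gamma k/w$, so that $H\ge4\gamma$. For $\rho\ge0$, let $\mathrm{dist}_\rho$ denote distance in $G[U]$, possibly infinite, under the edge lengths
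$$\rho L(e)+1/H.$$

*The center.* Call $v\in U$ *central at $\rho$* if each of the two balls
$$\{x\in U:\mathrm{dist}_\rho(v,x)\le1\},\qquad\{x\in U:\mathrm{dist}_\rho(x,v)\le1\}$$
has more than $k/2$ vertices. Finite distances are continuous and nondecreasing in $\rho$, and both balls equal $\{v\}$ for large $\rho$. So the values at which $v$ is central form either an interval $[0,\rho(v)]$ or the empty set. In the latter case put $\rho(v)=0$.

At $\rho=\rho(v)$, one of the two *open* unit balls of $v$ has at most $k/2$ vertices, since otherwise $v$ would be central at a slightly larger value. Also, any two vertices that are central at $\rho$ are within $\mathrm{dist}_\rho$-distance 2 in both directions, because the out-ball of each meets the in-ball of the other. Let $z_U$ be a vertex maximizing $\rho(\cdot)$.

Give each $x\in U$ the mass
$$\pi(x)=\frac1k+\frac{L(\{e\in E[U]: e\text{ is incident to }x\})}{2\Lambda}.$$
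The total mass is 2.

*Removing one part.* Let $X$ be the set of vertices not yet assigned to a part, initially $U$. Choose $v\in X$ minimizing $\rho(v)$, and put $\rho=\rho(v)$. Suppose that the open unit out-ball of $v$ has at most $k/2$ vertices. The next part will be
$$\mathcal B(\theta)=\{x\in X:\mathrm{dist}_\rho(v,x)\le\theta\}$$
for some $\theta\in[0,1)$, where distances are still measured in $G[U]$. We place this part after all the remaining vertices of $X$. The backward edges created in this step are then the edges from $\mathcal B(\theta)$ to $X\setminus\mathcal B(\theta)$. Such an edge $e$ is declared served if $\rho L(e)>1/H$, and exceptional otherwise. If only the in-ball of $v$ is small, we reverse all directions in this step and place the part before the remaining vertices.

Since $\pi(\mathcal B(0))\ge1/k$ and $2^{\gamma-1}\ge2k$, there is an index $j\in\{0,\dots,\gamma-2\}$ such that
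$$\pi(\mathcal B^+)\le2p,\qquad\text{where } p=\pi(\mathcal B(j/\gamma))\text{ and }\mathcal B^+=\mathcal B((j+1)/\gamma).$$
Choose $\theta$ uniformly in $[\,j/\gamma,\ (j+\frac12)/\gamma\,]$.

An edge with $\rho L(e)>1/H$ has length at most $2\rho L(e)$. It is cut with probability at most $4\gamma\rho L(e)$, and only if its tail lies in $\mathcal B^+$. The edges of $E[U]$ with tail in $\mathcal B^+$ have total $L$-value at most $4p\Lambda$. So the expected number of served edges is at most $16\gamma\rho p\Lambda$.

An exceptional edge has length at most $2/H\le1/(2\gamma)$. Both its ends therefore belong to
$$Y=\{x\in\mathcal B^+:|\mathrm{dist}_\rho(v,x)-\theta|\le2/H\}.$$
Since $|\mathcal B^+|\le2pk$, we have $\mathbf E|Y|\le2pk\cdot(4/H)\cdot2\gamma=4pw$.

By Markov's inequality, some $\theta$ gives both at most $48\gamma\rho p\Lambda$ served edges and $|Y|\le12pw$. Fix this $\theta$. As there are no parallel edges, at most $144p^2w^2$ edges are exceptional.

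If there is a served edge $f$, then $\rho>0$. By the choice of $v$ and of $z_U$, all vertices of $X\cup\{z_U\}$ are then central at $\rho$. So there is a walk $W_f$ of length at most 4 from the tail of $f$, through $z_U$, to its head. It satisfies
$$|W_f|\le4H=16\gamma k/w,\qquad L(W_f)\le4/\rho.$$
This proves (b), and shows that the walks created in this step have total $L$-value at most $192\gamma p\Lambda$.

*Summing over the parts.* Remove $\mathcal B(\theta)$ from $X$ and repeat until $X$ is empty. In each step, $p$ is at most the mass of the part removed, so the values of $p$ add up to at most 2. Hence there are at most $576w^2$ exceptional edges, and $\sum_fL(W_f)\le384\gamma\Lambda$. This proves (a) and (c). ∎
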